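# Maximum Entropy Bounds By Counting Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the generalisation bound of Shawe-Taylor and Hardoon for maximum entropy classification, with the original constants and for any number $T$ of sampled voters. The training losses are recorded in $(2N)^T$ polynomials of degree at most $m$, and the constant $(2N)^T(m+1)$ in the bound is the number of their coefficients. The tools are Markov's inequality and the concavity of the logarithm.

## 1 INTRODUCTION

The maximum entropy principle regularises a linear classifier by spreading its weight as evenly over the features as the data allow. Shawe-Taylor and Hardoon (2009) justified this with an error bound whose complexity term decreases as the entropy of the weights increases. They compare the classifier with a majority vote of $T$ randomly thresholded features, and apply the PAC-Bayes theorem (McAllester, 1999; Seeger, 2002; Langford, 2005) to that vote. Sampled votes had appeared earlier in the margin bounds of Schapire et al. (1998) and Langford et al. (2001).

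Most of the work in this derivation lies inside the PAC-Bayes theorem. The shortest proofs of that theorem known to us (Maurer, 2004; Langford, 2005; Seldin, 2025) pass to individual classifiers by the joint convexity of the KL divergence, change measure from posterior to prior, and compute with the binomial law of the number of training errors.

We replace the first and third of these steps by working with a polynomial in one free parameter. A random polynomial with non-negative coefficients can be compared with its mean at all positive arguments at once, simply by comparing coefficients. The parameter can therefore be chosen after the sample and the weights are known, and the right choice produces the KL divergence. The bound itself is unchanged, and our contribution is the proof.

Section 2 contains the whole argument and assumes no result from learning theory. Section 3 compares it with earlier proofs and credits the ideas it borrows.

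## 2 ERROR ANALYSIS

We begin with the setting of Shawe-Taylor and Hardoon (2009). Let $\mathcal D$ be a distribution on $[-1,1]^N\times\{-1,+1\}$ and let $S=((\mathbf x_1,y_1),\dots,(\mathbf x_m,y_m))\sim\mathcal D^m$. Fix an integer $T\ge1$ and $\delta\in(0,1)$. A weight vector with $\|\mathbf w\|_1=1$ has the classifier and entropy

$$f_{\mathbf w}(\mathbf x)=\operatorname{sgn}\langle\mathbf w,\mathbf x\rangle,\qquad \operatorname{Ent}(\mathbf w)=-\sum_{j=1}^N|w_j|\ln|w_j| .$$

The stochastic classifier $q\sim Q^T(\mathbf w)$ is

$$q(\mathbf x)=\operatorname{sgn}\left(\sum_{t=1}^T\operatorname{sgn}\big(\langle W^t,\mathbf x\rangle-\Theta^t\big)\right).$$

Here $W^t$ is the signed unit vector $\operatorname{sgn}(w_j)\mathbf e_j$ with probability $|w_j|$, the threshold $\Theta^t$ is uniform on $[-1,1]$, and all these variables are independent. We set $\operatorname{sgn}(0)=0$, so a tied vote is an error, as in the original paper's formula for the empirical error. The true and empirical errors of the vote are

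$$e_{\mathbf w}=\mathbb E_{(\mathbf x,y)\sim\mathcal D}\,P_q\big(q(\mathbf x)\ne y\big),\qquad \hat e_{\mathbf w}=\frac1m\sum_{i=1}^mP_q\big(q(\mathbf x_i)\ne y_i\big).$$

For $a,b\in[0,1]$ we write

$$\mathrm{KL}(a\|b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b},$$

where, as in the entropy, a term with zero weight is zero, and $c\ln(c/0)=\infty$ for $c>0$.

The first proposition relates the vote to $f_{\mathbf w}$. It is due to Shawe-Taylor and Hardoon, and we prove it for all $T$.

**Proposition 2.1** *If $\|\mathbf w\|_1=1$, then $P_{(\mathbf x,y)\sim\mathcal D}(f_{\mathbf w}(\mathbf x)\ne y)\le2e_{\mathbf w}$.*

**Proof** Fix $(\mathbf x,y)$. We have $\mathbb E\operatorname{sgn}(u-\Theta^t)=u$ for $|u|\le1$, and $\mathbb EW^t=\mathbf w$. So the variables $y\operatorname{sgn}(\langle W^t,\mathbf x\rangle-\Theta^t)$ are independent signs with mean $y\langle\mathbf w,\mathbf x\rangle$. If $f_{\mathbf w}(\mathbf x)\ne y$, this mean is at most zero, and each sign pattern with positive sum is no more likely than its negation. Then $q$ errs with probability at least $1/2$. Averaging over $(\mathbf x,y)$ gives the claim. ∎

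The next proposition is the only probabilistic estimate we need for the training sample.

**Proposition 2.2** *Let $F_1,\dots,F_n$ be random polynomials of degree at most $m$ with non-negative integrable coefficients, whose means $\bar F_v=\mathbb EF_v$ are non-zero polynomials. With probability at least $1-\delta$,*

$$\sum_{v=1}^n\frac{F_v(s)}{\bar F_v(s)}\le\frac{n(m+1)}{\delta}\qquad\text{for all }s>0 .$$

**Proof** Write $F_v(s)=\sum_kc_{vk}s^k$, omitting the coefficients of mean zero, which vanish almost surely. Since $\bar F_v(s)\ge s^k\,\mathbb Ec_{vk}$ for each $k$,

$$\sum_v\frac{F_v(s)}{\bar F_v(s)}\le\sum_{v,k}\frac{c_{vk}}{\mathbb Ec_{vk}} .$$

The right side does not involve $s$ and has at most $n(m+1)$ terms, each of mean one. Apply Markov's inequality to it. ∎

This is enough to prove the entropy bound.

**Theorem 2.3** *With probability at least $1-\delta$ over $S\sim\mathcal D^m$, every $\mathbf w$ with $\|\mathbf w\|_1=1$ satisfies*

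$$\mathrm{KL}(\hat e_{\mathbf w}\|e_{\mathbf w})\le B(\mathbf w):=\frac{T\ln(2N)-T\operatorname{Ent}(\mathbf w)+\ln((m+1)/\delta)}{m}.$$

**Proof** For each of the $(2N)^T$ tuples $v\in\{\pm\mathbf e_1,\dots,\pm\mathbf e_N\}^T$, let $\ell_{vi}$ be the probability, over the thresholds, that the vote with $(W^1,\dots,W^T)=v$ errs on $(\mathbf x_i,y_i)$. Put $p_v=\mathbb E\ell_{vi}$ and

$$F_v(s)=\prod_{i=1}^m(1-\ell_{vi}+s\ell_{vi}).$$

The examples are independent, so $\bar F_v(s)=(1-p_v+sp_v)^m$. These polynomials do not depend on $\mathbf w$. Fix a sample for which they satisfy the inequality of Proposition 2.2.

Now take any $\mathbf w$, write $\hat e=\hat e_{\mathbf w}$ and $e=e_{\mathbf w}$, and let $\pi$ be the law of $(W^1,\dots,W^T)$. All sums over $v$ below are restricted to $\pi_v>0$. The definitions and the independence of the $W^t$ give

$$\sum_{v,i}\pi_v\ell_{vi}=m\hat e,\qquad\sum_v\pi_vp_v=e,\qquad-\sum_v\pi_v\ln\pi_v=T\operatorname{Ent}(\mathbf w).$$

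For every $s>0$, concavity of the logarithm yields

$$
\begin{aligned}
\ln\frac{(2N)^T(m+1)}{\delta}
&\ge\ln\sum_v\pi_v\frac{F_v(s)}{\pi_v\bar F_v(s)}\;\ge\;\sum_v\pi_v\ln\frac{F_v(s)}{\pi_v\bar F_v(s)}\\
&=T\operatorname{Ent}(\mathbf w)+\sum_{v,i}\pi_v\ln(1-\ell_{vi}+s\ell_{vi})-m\sum_v\pi_v\ln(1-p_v+sp_v)\\
&\ge T\operatorname{Ent}(\mathbf w)+m\big[\hat e\ln s-\ln(1-e+se)\big].
\end{aligned}\tag{1}
$$

The last line uses $\ln(1-\ell+s\ell)\ge\ell\ln s$ in the first sum, and moves the average inside the logarithm in the second.

If $0<\hat e,e<1$, choose $s=\dfrac{\hat e(1-e)}{e(1-\hat e)}$. Then $1-e+se=\dfrac{1-e}{1-\hat e}$, so the square bracket equals $\mathrm{KL}(\hat e\|e)$ and (1) is the required bound. If $\hat e$ or $e$ lies in $\{0,1\}$, the bracket tends to $\mathrm{KL}(\hat e\|e)$ as $s\to0$, $s\to1$ or $s\to\infty$, according as $\hat e<e$, $\hat e=e$ or $\hat e>e$. ∎

To read the theorem as an error bound, put $\mathrm{KL}^{-1}(a,A)=\max\{b\in[0,1]:\mathrm{KL}(a\|b)\le A\}$.

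**Corollary 2.4** *With probability at least $1-\delta$ over $S\sim\mathcal D^m$, every $\mathbf w$ with $\|\mathbf w\|_1=1$ satisfies*

$$P_{(\mathbf x,y)\sim\mathcal D}\big(f_{\mathbf w}(\mathbf x)\ne y\big)\le2e_{\mathbf w}\le2\,\mathrm{KL}^{-1}\big(\hat e_{\mathbf w},B(\mathbf w)\big).$$

**Proof** Combine Proposition 2.1 with Theorem 2.3. ∎

This is the main bound of Shawe-Taylor and Hardoon (2009), their Corollary 2.6. Their Theorem 2.4 and Corollary 2.5 are the case $T=1$ of our theorem and corollary. Their expression for the empirical error in terms of the margins $\gamma_i=y_i\langle\mathbf w,\mathbf x_i\rangle$ follows by counting the positive signs in the proof of Proposition 2.1:

$$\hat e_{\mathbf w}=\frac{1}{2^Tm}\sum_{i=1}^m\sum_{t=0}^{\lfloor T/2\rfloor}\binom Tt(1+\gamma_i)^t(1-\gamma_i)^{T-t}.$$

## 3 COMPARISON OF PROOFS

### 3.1 STEPS REMOVED

A fair comparison must include the proof of the PAC-Bayes theorem, which the original derivation quotes. Write $\hat p$ and $p$ for the empirical and true error of a single classifier. The usual proof needs the following.

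1. **Joint convexity of the KL divergence.** This bounds $\mathrm{KL}(\hat e\|e)$ by an average of the quantities $\mathrm{KL}(\hat p\|p)$. Section 2 never forms those quantities. One value of $s$ serves all tuples, and the divergence appears only in the final substitution.

2. **The moment bound $\mathbb E\exp(m\,\mathrm{KL}(\hat p\|p))\le m+1$.** This is computed from the binomial law of $m\hat p$. In Proposition 2.2 the factor $m+1$ is a number of coefficients, and their laws and means are never computed.

3. **A reduction to binary losses.** The binomial calculation requires errors in $\{0,1\}$. One can keep the thresholds in the classifier and use prior and posterior measures on a continuum, as Shawe-Taylor and Hardoon do. Alternatively one can average the thresholds out and prove a convex comparison with Bernoulli variables (Maurer, 2004, Lemma 3). Our polynomials have non-negative coefficients for any losses in $[0,1]$, so neither device is needed.

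4. **The change of measure inequality.** This step survives, as the use of concavity on a finite sum in the first line of (1).

### 3.2 SOURCES OF THE IDEAS

The closest earlier proof is that of Langford (2005). He applies Markov's inequality to the prior average of the reciprocal binomial probability of the observed error count, and then uses the Chernoff bound and the convexity of the divergence. For binary losses each $F_v$ is a monomial, and our sum of normalised coefficients reduces to his statistic up to scaling.

Controlling a product uniformly in a parameter by a term-by-term comparison is an idea from universal portfolios (Cover & Ordentlich, 1996). Ming et al. (2026) use such a comparison to combine e-values. The ratio $F_v(s)/\bar F_v(s)$ is a reparametrisation of the wealth in the PAC-Bayes analysis of Jang et al. (2023). They control it by the regret bound of a betting algorithm and Ville's inequality, and obtain a stronger, time-uniform result.

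The inequality $s^\ell\le1-\ell+s\ell$ and the choice of $s$ come from Hoeffding (1963). For fixed $s$, the bracket in (1) is the function in the bound of Catoni (2007). Its relation to the KL form of the PAC-Bayes theorem was noted by Germain et al. (2009). We are not aware of an earlier derivation of the entropy bound, or of the KL form of the PAC-Bayes theorem, from the coefficient count of Proposition 2.2.

## 4 CONCLUSIONS

The maximum entropy bound follows from one application of Markov's inequality to normalised coefficients, followed by the chain (1). The proof accounts for each term in the bound: $T\ln(2N)$ counts the polynomials, $\ln(m+1)$ counts the coefficients of each, and $T\operatorname{Ent}(\mathbf w)$ is gained in passing from their sum to a weighted geometric mean. We have aimed only at the original constants. The finer estimate of Maurer (2004), which replaces $m+1$ by $2\sqrt m$ for $m\ge8$, requires more than this count.
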